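# Attractor growth under slow sampling for generic systems with quantized actuators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how small a uniformly globally asymptotically stable (UGAS) set can be made when a stabilizable, exponentially unstable linear plant is driven through $m$ uniformly quantized actuators with a large sampling period $T$. Let $\alpha_1\ge\dots\ge\alpha_n$ be the real parts of the unstable eigenvalues. For almost every such plant and almost all quantization steps, two radii are determined, up to polynomial factors and outside a set of periods of finite measure. The best radius certified by the matrix inequalities of Ferrante and Tarbouriech is $e^{(\alpha_1+\alpha_{m+1}+\alpha_{2m+1}+\cdots)T}$, and no continuous controller, static or dynamic, does better. The best radius over all controllers is $e^{(\alpha_1+\dots+\alpha_n)T/m}$, and a discontinuous memoryless feedback attains it. The second result extends, as a cut-set formula, to every such plant and almost all steps. Up to a polynomial factor, the certified radius can be reduced at most to its $m$-th root. An explicit example attains this reduction.

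## 1. Introduction

An unstable plant whose actuators have finite resolution cannot be stabilized to a point (Delchamps, 1990). One asks instead for a small attractor. Ferrante and Tarbouriech (2022) treat this problem for a prescribed sampling period and prescribed quantization steps. They give bilinear matrix inequalities (BMIs) under which a linear gain, followed by channelwise truncation, renders a compact set UGAS, and they shrink this set numerically. They give no lower bound, so it is unclear how much a finer analysis or a richer controller could gain.

Limits of performance are known in related settings. Picasso and Bicchi (2008) identify minimal controlled invariant sets for single-input discrete-time plants. Azuma and Sugie (2008) optimize within a class of error-feedback quantizers. The data-rate theorem (Nair and Evans, 2004; Tatikonda and Mitter, 2004) and its multichannel versions (Nair et al., 2004; Matveev and Savkin, 2009; Kawan and Delvenne, 2016) bound the number of input sequences that a controller must use. The schemes attaining those bounds are free to design the decoders and the control values. They do not show what is possible when each actuator merely holds a multiple of a given step.

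This paper determines the exponential rate at which the smallest attractor grows with the sampling period. The attractor includes the held input, so a radius $e^{\gamma T}$ corresponds to actuator words of about $\gamma T/\ln2$ bits. Thus $\gamma$ measures the bit rate per channel. For stabilizable, exponentially unstable plants, and outside a set of periods of finite measure, we prove the following.

- Under an explicit general position assumption, the BMI design has rate $\alpha_1+\alpha_{m+1}+\alpha_{2m+1}+\cdots$. No continuous controller of any order, followed by the quantizer, has a smaller rate (Theorem 1).
- For every plant and almost all steps, a discontinuous memoryless feedback attains the multichannel data-rate bound (Theorem 2). For generic plants this bound is $(\alpha_1+\dots+\alpha_n)/m$.

For generic data, then, the rate cannot be improved by better Lyapunov functions, sector conditions or continuous dynamic compensation. With three or more actuators it can always be improved by a discontinuous law (Corollary 1).

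Some ingredients come from earlier work. Proposition 1 is the usual volume argument of data-rate theory. Rounding an input vector in a Riccati-type metric appears in Quevedo et al. (2004). Balancing rates through integer combinations is the principle of integer forcing (Ordentlich and Erez, 2017). Exploiting generic real gains outside a small exceptional set is an idea from interference alignment (Motahari et al., 2014; Niesen and Maddah-Ali, 2013).

Section 2 states the problem. Section 3 gives lower bounds, and Section 4 constructs controllers that match them. Section 5 contains an example. Quoted results and technical proofs are in the Appendix.

### Notation

The set $\mathbb N$ contains $0$. The Euclidean norm is $|\cdot|$, and $|v|_P^2=v^\top Pv$. For $J\subset\{1,\dots,m\}$, $\mathbf 1_J$ is its indicator vector and $H_{JJ}$ is the corresponding principal submatrix of $H$. The vector of ones is $\mathbf 1$. "Measure" and "almost every" refer to Lebesgue measure.

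## 2. Problem Statement and Modeling

### 2.1 Problem setup

The plant is
$$\dot x_p=A_px_p+B_p\chi,\qquad x_p\in\mathbb R^{n_p},\quad \chi\in\Lambda:=D\mathbb Z^m,$$
where $D=\operatorname{diag}(\Delta)$ and $\Delta=(\delta_1,\dots,\delta_m)$ has positive entries. The quantizer $q_\Delta:\mathbb R^m\to\Lambda$ truncates the $j$-th entry toward zero to a multiple of $\delta_j$. The following assumption is in force throughout.

**Assumption 1.** The pair $(A_p,B_p)$ is stabilizable, and $A_p$ has $n\ge1$ eigenvalues with positive real part.

List these eigenvalues $\lambda_1,\dots,\lambda_n$, with multiplicity, in decreasing lexicographic order of real and imaginary parts. Put $\alpha_i=\operatorname{Re}\lambda_i$ and $h=\sum_i\alpha_i$.

For a set $J$ of channels, consider the map induced by $A_p$ on the quotient of $\mathbb R^{n_p}$ by the subspace reachable from the channels *outside* $J$. Let $h(J)$ be the sum of the positive real parts of its eigenvalues. Define
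$$\gamma_\star:=\max_{J\ne\emptyset}\frac{h(J)}{|J|},\qquad \gamma_c:=\alpha_1+\alpha_{m+1}+\alpha_{2m+1}+\cdots,$$
where the last sum runs over indices not exceeding $n$.

### 2.2 Hybrid modeling

Let $\xi=(x_p,\chi)$ and $A_{cl}=\begin{bmatrix}A_p&B_p\\0&0\end{bmatrix}$. A *controller* consists of a state $\zeta\in\mathbb R^{n_c}$, with $n_c\ge0$, and locally bounded maps $\kappa$ and $f$. The closed loop is the hybrid system
$$
\begin{aligned}
&\dot\xi=A_{cl}\xi,\quad\dot\zeta=0,\quad\dot\tau=1 &&\text{on }\mathcal C,\\
&x_p^+=x_p,\quad\chi^+=q_\Delta(\kappa(\xi,\zeta)),\quad\zeta^+=f(\xi,\zeta,\chi^+),\quad\tau^+=0&&\text{on }\mathcal D,
\end{aligned}
$$
where $\mathcal C=\mathbb R^{n_p}\times\Lambda\times\mathbb R^{n_c}\times[0,T]$ and $\mathcal D=\mathcal C\cap\{\tau=T\}$. The controller is *continuous* if $\kappa$ and $f$ are continuous. This class contains linear gains, linear dynamic controllers, and error-feedback schemes built around $q_\Delta$.

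Solutions are those of the Krasovskii regularization (Goebel et al., 2012). A jump from $\psi\in\mathcal D$ may thus go to any limit of values of the jump map along a sequence in $\mathcal D$ converging to $\psi$.

An *attractor* is a nonempty compact set $\mathcal A\subset\mathcal C$ that is UGAS, that is, Lyapunov stable and attractive uniformly from bounded sets. Stability makes it forward invariant. Its *radius* is the maximum of $|\xi|$ over $\mathcal A$.

Set
$$A=e^{A_pT},\quad B=\int_0^Te^{A_pt}dt\,B_p,\quad \bar A=\begin{bmatrix}A&0\\0&0\end{bmatrix},\quad\bar B=\begin{bmatrix}B\\I\end{bmatrix}.$$
Theorem 1 of Ferrante and Tarbouriech (2022) can be stated as follows. Suppose that $K$, $P\succ0$, diagonal $S_1,S_2\succ0$, and $\varrho\in(0,1)$ satisfy $\Delta^\top S_1\Delta\le\varrho$ and
$$|(\bar A+\bar BK)\xi+\bar Bv|_P^2<(1-\varrho)|\xi|_P^2+v^\top S_1v+2v^\top S_2(v+K\xi)\tag{1}$$
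for all $(\xi,v)\ne0$. Then, for $\kappa(\xi)=K\xi$ and all small $\sigma>0$,
$$\{(\xi,\tau)\in\mathcal C:\ |e^{A_{cl}(T-\tau)}\xi|_P^2\le e^{\sigma\tau}\}\tag{2}$$
is an attractor. Here (2) is the sublevel set treated in their proof; their displayed statement has $\tau$ in place of $T-\tau$.

Let $r_{\rm BMI}(T)$ be the infimum of the radii of the sets (2). Let $r_c(T)$ and $r_\star(T)$ be the infima of the attractor radii over continuous controllers and over all controllers. Then
$$r_\star\le r_c\le r_{\rm BMI}.$$

**Definition 1.** A function $r(T)$ has *rate* $\gamma$ if, for some $N$, the bounds $T^{-N}e^{\gamma T}\le r(T)\le T^Ne^{\gamma T}$ hold for all $T\geq1$ outside a set of finite measure.

**Problem 1.** Determine the rates of $r_\star$, $r_c$ and $r_{\rm BMI}$.

### 2.3 Basic properties of the sampled plant

Call $T\ge1$ *regular* if no two distinct elements of $\operatorname{spec}(A_p)\cup\{0\}$ differ by an integer multiple of $2\pi i/T$. This excludes a discrete set. From now on, $T$ is regular.

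The constants $C$ and $\nu$ depend only on $(A_p,B_p)$ and may change from line to line. One may always take $\nu=0$ if $A_p$ has no eigenvalue on the imaginary axis. We also fix $\theta>1$ such that $\ln\theta<|\operatorname{Re}\lambda|$ for every eigenvalue $\lambda$ off that axis.

For regular $T$, the matrix $A_p$ is a polynomial in $A$, and $\int_0^Te^{A_pt}dt$ is an invertible polynomial in $A_p$. Sampling therefore preserves the subspace reachable from each set of channels. In particular, there is a gain $L$ for which $A+BL$ has spectral radius less than $1/\theta$.

A fixed change of plant coordinates, which alters radii by bounded factors, gives
$$A_p=\begin{bmatrix}A_1&0\\0&A_2\end{bmatrix},\quad B_p=\begin{bmatrix}B_1\\B_2\end{bmatrix},\quad A=\begin{bmatrix}F&0\\0&F'\end{bmatrix},\quad B=\begin{bmatrix}G\\G'\end{bmatrix},$$
where $A_1$ has eigenvalues $\lambda_1,\dots,\lambda_n$. The pair $(F,G)$ is controllable and $\det F=e^{hT}$. Let $g_j$ be the columns of $G$.

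For a vector of *offsets* $d\in\mathbb N^m$, define
$$W_d=\sum_{j=1}^m\sum_{k\ge d_j}(F^{-k}g_j)(F^{-k}g_j)^\top\succ0,\qquad G_d=[F^{-d_1}g_1\ \cdots\ F^{-d_m}g_m],$$
$$R_d=I+G_d^\top W_{d+\mathbf 1}^{-1}G_d.$$
Since $W_d=W_{d+\mathbf1}+G_dG_d^\top$, the matrix inversion lemma gives $R_d^{-1}=I-G_d^\top W_d^{-1}G_d$. The identity $\det(I-XY)=\det(I-YX)$ then yields
$$\det (R_d^{-1})_{JJ}=\frac{\det W_{d+\mathbf 1_J}}{\det W_d}.\tag{3}$$
Also $W_{d+\mathbf1}=F^{-1}W_dF^{-\top}$ and $R_d\succeq I$, so
$$\lambda_{\max}(R_d)\le\det R_d=e^{2hT}.\tag{4}$$

A *trajectory* is a sequence $z=(x_k,u_k)_{k\ge0}$ with real inputs and $x_{k+1}=Ax_k+Bu_k$. We write $u_{k,j}$ for the $j$-th entry of $u_k$, and put $\|z\|_s=\sum_ks^k(|x_k|+|u_k|)$. The next two lemmas are proved in the Appendix.

**Lemma 1.** *(i) Every sequence $y_k=\eta^\top F^{-k}g$, with $\eta,g\in\mathbb R^n$, satisfies*
$$\sum_{k\ge0}\theta^k|y_k|\le C\Big(\sum_{k\ge0}y_k^2\Big)^{1/2}.$$
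*(ii) If the plant receives a constant input $u\in\mathbb R^m$ on $[0,T]$, then throughout that interval*
$$|x_p(t)|\le CT^\nu\big(|x_p(0)|+|x_p(T)|+|u|\big).$$

**Lemma 2.** *For each $d\in\mathbb N^m$ there is a linear map $\Gamma$ from $\mathbb R^m$ to trajectories with the following properties. The trajectory $\Gamma a$ has $x_0=0$, $u_{k,j}=0$ for $k<d_j$, and $u_{d_j,j}=a_j$. Moreover,*
$$\|\Gamma a\|_s\le CT^\nu s^{\max_jd_j}|a|_{R_d},\qquad s\in\{1,\theta\}.$$

Thus $|a|_{R_d}$ bounds the effort needed to recover from an error $a_j$ made in each channel $j$ at time $d_j$.

## 3. Necessary conditions for stability

The first condition applies to all controllers.

**Proposition 1.** *If some controller has an attractor of radius $r$, then for every $J$*
$$\prod_{j\in J}(1+2r/\delta_j)\ge e^{h(J)T}.$$
*In particular, $r_\star(T)\ge\frac12(e^{\gamma_\star T}-1)\min_j\delta_j$.*

*Proof.* Assume $h(J)>0$. Let $(\tilde F,\tilde G)$ be the pair induced by $(F,G)$ on the quotient by the subspace reachable from the channels outside $J$. Then $\det\tilde F=e^{h(J)T}$, and $\tilde Gu$ depends only on the entries of $u$ in $J$. Hence
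$$\mathcal U=\{\tilde Gu:u\in\Lambda,\ |u|\le r\}$$
has at most $\prod_{j\in J}(1+2r/\delta_j)$ elements.

The compact set $Y=\{-\sum_{k\ge0}\tilde F^{-k-1}b_k:b_k\in\mathcal U\}$ satisfies $\tilde FY=Y-\mathcal U$. Therefore
$$e^{h(J)T}\operatorname{vol}Y\le|\mathcal U|\operatorname{vol}Y.$$

Every solution is bounded and, since $\Lambda$ is discrete, eventually satisfies $|\chi|\le r$. From then on, its sampled quotient state lies in $Y$. There are countably many finite input words, so countably many affine images of $Y$ cover the quotient space. Thus $\operatorname{vol}Y>0$. ∎

Continuous controllers face a second obstruction: they must switch between neighboring lattice points. Let
$$\mathcal E=D\{-1,0,1\}^m\setminus\{0\}.$$

**Proposition 2.** *One has $r_c(T)\ge C^{-1}\min_{a\in\mathcal E}|a|_{R_0}$.*

*Proof.* Let $\mathcal A$ be an attractor of radius $r$ for a continuous controller. Let $O$ be the relatively open subset of $\mathcal D$ on which $q_\Delta\circ\kappa$ is locally constant. On $O$, the map from one jump point to the next is single-valued and continuous.

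We first show that $\mathcal A$ meets $\mathcal D\setminus O$. Otherwise, some bounded neighborhood of $\mathcal A$ misses this closed set. Take a short segment through a point of $\mathcal A\cap\mathcal D$ along which only the first block of $x_p$ varies. By stability, all solutions from the segment remain in that neighborhood, so all their jumps occur in $O$.

By induction, the image of the segment at each jump is connected, and $q_\Delta\circ\kappa$ is constant on it. The two endpoints therefore receive the same inputs forever. Their first blocks differ by $F^ky$ with $y\ne0$, which contradicts boundedness.

Now take $\psi\in\mathcal A\cap(\mathcal D\setminus O)$. Near $\psi$, continuity of $\kappa$ restricts each entry of $q_\Delta\circ\kappa$ to at most two adjacent levels. Hence two distinct inputs are allowed at $\psi$, and their difference $a$ lies in $\mathcal E$. Both resulting solutions remain in $\mathcal A$. Their difference is a bounded trajectory with $x_0=0$, $u_0=a$ and $|u_k|\le2r$. Boundedness of its first block forces
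$$\sum_{k\ge0}F^{-k}Gu_k=0.\tag{5}$$

Put $\eta=W_{\mathbf1}^{-1}Ga$ and $t^2=\eta^\top Ga=\eta^\top W_{\mathbf1}\eta$, with $t\ge0$. Multiplying (5) by $\eta^\top$ and applying Lemma 1(i) gives
$$t^2\le2r\sum_j\sum_{k\ge1}|\eta^\top F^{-k}g_j|\le Crt.$$
Consequently $|a|_{R_0}^2=|a|^2+t^2\le Cr^2$. ∎

## 4. Controller design

### 4.1 Linear gains

The matrix $R_0$ also bounds what the BMIs can certify.

**Proposition 3.** *One has*
$$r_{\rm BMI}(T)\le CT^\nu|\Delta|\lambda_{\max}(R_0)^{1/2}\le CT^\nu|\Delta|e^{hT}.$$

*Proof.* Along a trajectory, $\xi_k=(x_k,u_{k-1})$ satisfies $\xi_{k+1}=\bar A\xi_k+\bar Bu_k$ for $k\ge1$. Form matrices $X_k,U_k$ whose columns are the states $\xi_k$ and inputs $u_k$ of the following solutions of this recursion:

- the $m$ trajectories given by Lemma 2 for $d=0$ and the coordinate vectors $a$;
- the $n_p+m$ solutions with $u_k=Lx_k$ and $\xi_1$ equal to $\omega$ times a coordinate vector, where $\omega>0$ is small.

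Then $X_1=[\bar B\ \ \omega I]$. Define
$$\Sigma=\sum_{k\ge1}\theta^{2k-2}X_kX_k^\top,\qquad K=\Big(\sum_{k\ge1}\theta^{2k-2}U_kX_k^\top\Big)\Sigma^{-1},\qquad A_K=\bar A+\bar BK.$$
We have $X_{k+1}=A_KX_k+\bar B(U_k-KX_k)$ and $\sum_k\theta^{2k-2}(U_k-KX_k)X_k^\top=0$. It follows that
$$\Sigma\succeq\omega^2I+\bar B\bar B^\top+\theta^2A_K\Sigma A_K^\top.$$
So $\Sigma^{-1/2}[\theta A_K\Sigma^{1/2}\ \ \bar B]$ is a strict contraction. Equivalently,
$$|A_K\xi+\bar Bv|^2_{\Sigma^{-1}}<\theta^{-2}|\xi|^2_{\Sigma^{-1}}+|v|^2\qquad\text{for }(\xi,v)\neq0.$$
Take $\varrho=1-\theta^{-2}$, $c=\varrho/|\Delta|^2$, $S_1=cI$ and $P=c\Sigma^{-1}$. Then $\Delta^\top S_1\Delta=\varrho$. Inequality (1) holds with $S_2=0$, and hence with a small diagonal $S_2\succ0$.

A point $(\xi,\tau)$ of the set (2) satisfies
$$|\xi|^2\le\frac{e^{\sigma T}}c\sum_{k\ge1}\theta^{2k-2}\big\|e^{-A_{cl}(T-\tau)}X_k\big\|_{\rm Fro}^2.$$
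The first $m$ columns inside the Frobenius norm are intersample states of the trajectories from Lemma 2. By Lemmas 1(ii) and 2, they contribute at most $CT^\nu\lambda_{\max}(R_0)$ to the sum. For fixed $T$, the remaining columns contribute $O(\omega^2)$, uniformly in $\tau$. Choose $\omega$ and then $\sigma$ small. The second bound in the statement follows from (4). ∎

Propositions 2 and 3 match under the following assumption.

**Assumption 2.** The eigenvalues $\lambda_1,\dots,\lambda_n$ are simple. With $\ell_i$ the corresponding left eigenvectors of $A_p$ and $\beta_i=\ell_iB_p$:

(a) any $\min(m,n)$ of the rows $\beta_i$ are linearly independent;

(b) $\beta_1a\ne0$ for all $a\in\mathcal E$.

**Lemma 3.** *Let Assumption 2 hold and fix $a\in\mathbb R^m$. For some $N$, and outside a set of periods of finite measure,*
$$|a|_{R_0}\le T^Ne^{\gamma_cT},\qquad\text{and}\qquad |a|_{R_0}\ge T^{-N}e^{\gamma_cT}\ \text{ if }\beta_1a\ne0.$$
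*If all $\lambda_i$ are real, these bounds hold for all large regular $T$ with positive constants in place of $T^{\pm N}$.*

*Proof.* Constants in this proof may depend on $a$. The quantity $|a|_{R_0}^2-|a|^2=(Ga)^\top W_{\mathbf1}^{-1}Ga$ is invariant under complex changes of basis, with transposes replaced by adjoints. Pass to modal coordinates and scale the $i$-th one by $\lambda_i/(e^{\lambda_iT}-1)$. Then $F^{-k}g_j$ and $Ga$ become
$$c_{k,j}=(e^{-k\lambda_iT}\beta_{ij})_{i=1}^n\quad(k\ge1),\qquad c_0=(\beta_ia)_{i=1}^n.$$
Say that $c_{k,j}$ has level $k$ and that $c_0$ has level $0$. The matrix determinant lemma and the Cauchy–Binet formula give
$$|a|_{R_0}^2-|a|^2=\Xi_1/\Xi_0.\tag{6}$$
Here $\Xi_1$ is the sum of the squared moduli of the $n\times n$ minors that use $c_0$, and $\Xi_0$ is the same sum over minors that do not.

*Upper bounds.* Sort the levels in a minor as $k_1\le\dots\le k_n$. Each positive level has $m$ columns. Hence $k_i\ge k_i^\circ$, where
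$$k_i^\circ=\lceil i/m\rceil\ \text{ for }\Xi_0,\qquad k_i^\circ=\lceil (i-1)/m\rceil\ \text{ for }\Xi_1.$$
Let $E_0$ and $E_1$ be the respective values of $\sum_i\alpha_ik_i^\circ$. Then $E_0-E_1=\gamma_c$.

By the rearrangement inequality, each term of the minor has modulus at most $C\exp(-T\sum_i\alpha_ik_i)$. At most $m^n$ minors have the same levels. Summing geometric series gives $\Xi_l\le Ce^{-2E_lT}$ for $l=0,1$.

*Lower bounds.* For $l=1$, assume $\beta_1a\ne0$. Consider minors with levels $k^\circ$, and group the rows into consecutive blocks according to $k_i^\circ$. By Assumption 2(a), the columns of the last level can be selected so that every diagonal block is nonsingular.

The selected minor is a linear combination of the functions $\exp(-T\sum_i\lambda_ik(i))$, where $k(\cdot)$ ranges over rearrangements of $k^\circ$. If $i<i'$ and $k(i)>k(i')$, exchanging the two levels strictly decreases $\sum_i\lambda_ik(i)$ in the lexicographic order. The exponent $\sum_i\lambda_ik_i^\circ$ therefore arises only from $k=k^\circ$. Its coefficient comes from the product of the diagonal block determinants and is nonzero.

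Thus the minor equals $e^{-E_lT}(\varphi(T)+O(e^{-cT}))$, where $c>0$ and $\varphi$ is a nonzero trigonometric polynomial. By Lemma A.2, $|\varphi(T)|\ge T^{-N}$ outside a set of finite measure. If the $\lambda_i$ are real, $\varphi$ is constant. Inserting the upper and lower bounds into (6) completes the proof. ∎

**Theorem 1.** *Under Assumptions 1 and 2, both $r_c$ and $r_{\rm BMI}$ have rate $\gamma_c$.*

*Suppose also that the unstable eigenvalues are real and that $A_p$ has no eigenvalue on the imaginary axis. Then there are $c_1,c_2>0$, depending on $(A_p,B_p,\Delta)$, such that for all large regular $T$*
$$c_1e^{\gamma_cT}\le r_c(T)\le r_{\rm BMI}(T)\le c_2e^{\gamma_cT}.$$

*Proof.* For the lower bound, apply Lemma 3 to the finitely many $a\in\mathcal E$ and use Proposition 2. For the upper bound, apply Lemma 3 to the coordinate vectors, and use $\lambda_{\max}(R_0)\le\operatorname{tr}R_0$ in Proposition 3. ∎

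### 4.2 Discontinuous feedback

A discontinuous law can round all channels jointly, so that its errors avoid the directions in which $R_d$ is large. Define the covering radius
$$\varsigma_d=\max_{v\in\mathbb R^m}\min_{u\in\Lambda}|v-u|_{R_d}.$$

**Proposition 4.** *For each $d\in\mathbb N^m$ there is a memoryless feedback $\kappa(x_p)$ with an attractor that contains $\{0\}\times[0,T]$ and has radius at most $CT^\nu\varsigma_d$.*

*Proof.* Work in the space of trajectories with $\|z\|_\theta<\infty$, and measure distances in this norm. The left shift $\mathsf S$ has norm at most $1/\theta$. Let $\Gamma$ be as in Lemma 2, and put $\mathcal B=\{a:|a|_{R_d}\le\varsigma_d\}$. Let $\mathcal M$ be the set of finite sums $\sum_{l\ge1}\mathsf S^l\Gamma a_l$ with $a_l\in\mathcal B$. Then
$$\mathsf S(\mathcal M+\Gamma\mathcal B)\subset\mathcal M.$$
Expand each $a_l$ in an $R_d$-orthonormal basis $f_1,\dots,f_m$. This shows that every element of $\mathcal M+\Gamma\mathcal B$ satisfies
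$$|x_0|+|u_0|\le U:=\varsigma_d\sum_i\|\Gamma f_i\|_1\le CT^\nu\varsigma_d.$$

*A Lyapunov function.* Call a trajectory a *plan* if $u_{k,j}\in\delta_j\mathbb Z$ whenever $k<d_j$. Define
$$V(x)=\inf\{\operatorname{dist}(z,\mathcal M): z\text{ is a plan with }x_0=x\}.$$
Let $z_x$ start at $x$, use zero input before time $\max_jd_j$, and use the gain $L$ from then on. It depends linearly on $x$, and adding it to a plan gives a plan. Hence $V$ is finite and Lipschitz, with $V(0)=0$.

Let $z$ be a plan from $x$ at distance $t$ from $\mathcal M$. Choose $a\in\mathcal B$ with $(u_{d_j,j}+a_j)_j\in\Lambda$, and set $z'=z+\Gamma a$. Then $z'$ starts at $x$, its first input $u$ belongs to $\Lambda$, and $\mathsf Sz'$ is a plan. Since $z'$ is within distance $t$ of $\mathcal M+\Gamma\mathcal B$,
$$V(Ax+Bu)\le t/\theta,\qquad |x|+|u|\le U+t.$$
Along a minimizing sequence of plans, only finitely many values of $u$ occur. Therefore
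$$\mathcal K(x)=\{u\in\Lambda:\ V(Ax+Bu)\le V(x)/\theta,\ \ |x|+|u|\le U+V(x)\}$$
is nonempty. The map $\mathcal K$ is locally bounded and has a closed graph. Choose any $\kappa(x)\in\mathcal K(x)$. Since $q_\Delta$ fixes $\Lambda$, every regularized jump satisfies $\chi^+\in\mathcal K(x_p)$.

*The attractor.* The compact sets
$$\mathcal A_t=\{(e^{A_{cl}\tau}(x,u),\tau):\ V(x)\le t,\ u\in\mathcal K(x),\ \tau\in[0,T]\}$$
decrease to $\mathcal A_0$ as $t\downarrow0$. If $V(x_p)=t$ at the first jump of a solution, then the solution lies in $\mathcal A_{t\theta^{1-j}}$ after its $j$-th jump. This gives uniform attractivity of $\mathcal A_0$ from bounded sets.

A solution starting near $\mathcal A_0$ stays near it until the first jump, by continuity of the flow. The value of $t$ is then small, because $V(x_p)=0$ on $\mathcal A_0\cap\mathcal D$. This gives stability.

Finally, $0\in\mathcal K(0)$. Each flow segment of $\mathcal A_0$ has $|x_p(0)|+|u|\le U$ and $|x_p(T)|\le U$, so Lemma 1(ii) bounds the radius. ∎

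It remains to find offsets with a small covering radius. The first step turns the cut-set inequalities into bounds on all principal minors of $R_d^{-1}$. The device of comparing a minimizer $d$ with the points $d+\mathbf 1_J$ is familiar from discrete convex analysis (Murota, 2003).

**Lemma 4.** *Let $\mu=2e^{\gamma_\star T}$. There is $d\in\mathbb N^m$, independent of $\Delta$, such that $\det(R_d^{-1})_{JJ}\ge\mu^{-2|J|}$ for all $J$.*

*Proof.* Take any $d$, and relabel the channels so that $d_1\le\dots\le d_m$. Let $\mathcal V_j$ be the subspace reachable for $(F,G)$ from channels $1,\dots,j$, with $\mathcal V_0=\{0\}$. Put $n_j=\dim(\mathcal V_j/\mathcal V_{j-1})$, $H_j=h(\{j,\dots,m\})$ and $H_{m+1}=0$.

The vectors $F^{-k}g_j$, $0\le k<n_j$, give a basis of $\mathcal V_j/\mathcal V_{j-1}$. On this quotient, $F$ has determinant $e^{(H_j-H_{j+1})T}$. Let $Z_d$ be the square matrix with columns $F^{-d_j-k}g_j$, for $0\le k<n_j$ and $1\le j\le m$. By block triangularity,
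$$|\det Z_d|=|\det Z_0|\exp\Big(-T\sum_jd_j(H_j-H_{j+1})\Big),\qquad\det Z_0\ne0.$$
With $d_0=0$, summation by parts and $H_j\le(m-j+1)\gamma_\star$ give
$$\sum_jd_j(H_j-H_{j+1})=\sum_j(d_j-d_{j-1})H_j\le\gamma_\star\sum_jd_j.$$

Now $W_d\succeq Z_dZ_d^\top$, and there are finitely many labelings. Hence, for some $c_T>0$ and all $d\in\mathbb N^m$,
$$\mu^{2\sum_jd_j}\det W_d\ge c_T\,4^{\sum_jd_j}.$$
The left side therefore attains a minimum on $\mathbb N^m$. At a minimizer, $\mu^{2|J|}\det W_{d+\mathbf1_J}\ge\det W_d$ for every $J$. Apply (3). ∎

The second step shows that these bounds suffice for most quantizers.

**Lemma 5.** *Let $H\succ0$ satisfy $\det H_{JJ}\ge\mu^{-2|J|}$ for all $J$. Let $\Delta$ be uniformly distributed on $(0,\bar\delta]^m$, and let $0<\varepsilon\le1$. With probability at least $1-\varepsilon$,*
$$|y|_H\ge\frac{\varepsilon}{4m\mu\bar\delta}\qquad\text{for all }y\in D^{-1}\mathbb Z^m\setminus\{0\}.\tag{7}$$

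*Proof.* For an integer $l\ge1$, the variable $l/\delta_j$ has density $l/(\bar\delta s^2)$ on $s\ge l/\bar\delta$. The sum of these densities over $l$ is at most $\bar\delta$, because $\sum_{1\le l\le\bar\delta s}l\le(\bar\delta s)^2$. The same bound holds on the negative half-line for negative $l$.

By independence, the expected number of points of $D^{-1}\mathbb Z^m$ with support exactly $J$ in a Borel subset of $\mathbb R^J$ is at most $\bar\delta^{|J|}$ times its volume. Let $t$ be the right side of (7). The ellipsoid $\{|y|_{H_{JJ}}<t\}$ has volume at most $(2t\mu)^{|J|}$. So the expected number of points violating (7) is at most
$$\sum_{J\ne\emptyset}(2t\mu\bar\delta)^{|J|}=\Big(1+\frac\varepsilon{2m}\Big)^m-1\le\varepsilon.\qquad∎$$

**Theorem 2.** *Let Assumption 1 hold. For every regular $T$, every $\bar\delta>0$ and every $\varepsilon\in(0,1]$,*
$$\tfrac12(e^{\gamma_\star T}-1)\min_j\delta_j\ \le\ r_\star(T)\ \le\ C\varepsilon^{-1}\bar\delta\,T^\nu e^{\gamma_\star T}$$
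*for all $\Delta\in(0,\bar\delta]^m$ outside a set of measure at most $\varepsilon\bar\delta^m$. The upper bound is achieved by a memoryless feedback. Moreover, for almost every fixed $\Delta$, the function $r_\star$ has rate $\gamma_\star$.*

*Proof.* The lower bound is Proposition 1. Take $d$ from Lemma 4, and apply Lemma 5 with $H=R_d^{-1}$. The lattices $R_d^{1/2}D\mathbb Z^m$ and $R_d^{-1/2}D^{-1}\mathbb Z^m$ are dual. By Lemma A.1, (7) implies $\varsigma_d\le2m^2\mu\bar\delta/\varepsilon$. Proposition 4 gives the upper bound.

For the last claim, take $\varepsilon=T^{-2}$. Consider the pairs $(T,\Delta)$, with $\Delta\in(0,\bar\delta]^m$, for which no $H=R_d^{-1}$ satisfies (7). They form a Borel set of measure at most $\bar\delta^m\int_1^\infty T^{-2}dT<\infty$. By Fubini's theorem, for almost every $\Delta$ the corresponding set of periods has finite measure. Let $\bar\delta$ run through the positive integers. ∎

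**Corollary 1.** *(i) Under Assumption 1, for every $\Delta$ there is $C_\Delta$ such that $r_{\rm BMI}(T)\le C_\Delta T^\nu r_\star(T)^m$ for all regular $T$.*

*(ii) For almost every $(A_p,B_p,\Delta)$ with $n\ge1$, the rate of $r_\star$ is $h/m$, while the rate of $r_c$ and $r_{\rm BMI}$ is $\gamma_c$. For almost all such data, $\gamma_c>h/m$ unless $m=1$, or $m=2$ and no unstable eigenvalue is real.*

*Proof.* Part (i) follows from Propositions 1 and 3, since $h\le m\gamma_\star$.

Almost every $A_p$ has simple eigenvalues whose real parts coincide only in conjugate pairs. For such $A_p$, controllability, Assumption 2, and the conditions $\beta_{ij}\ne0$ fail only on the zero set of a nonzero polynomial in $(B_p,\Delta)$. When all $\beta_{ij}\ne0$, each channel controls every unstable mode. Then $h(J)=0$ for proper subsets $J$, so $\gamma_\star=h/m$. Theorems 1 and 2 give the rates.

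Finally, $m\gamma_c\ge h$, with equality exactly when $m$ divides $n$ and the $\alpha_i$ are constant on consecutive blocks of length $m$. For the spectra considered, this happens only in the two stated cases. ∎

**Remark 1.** The lower bounds use the radius only to bound inputs held for a full period. Along a flow interval, $B_p\chi=x_p(1)-x_p(0)-A_p\int_0^1x_p\,dt$. Hence, if $B_p$ has full column rank, the same rates hold when the radius measures $x_p$ alone.

## 5. Example

Consider the scalar plant
$$\dot x_p=x_p+\beta\chi,\qquad\beta=(1,b,\dots,b^{m-1}),\quad b=2^{1/m},\quad\Delta=\mathbf1.$$
Every $T\ge1$ is regular, and $R_0=I+(e^{2T}-1)\Pi$, where $\Pi$ is the orthogonal projector onto the span of $\beta^\top$. The entries of $\beta$ are rationally independent. Propositions 2 and 3 therefore show that $r_c$ and $r_{\rm BMI}$ lie between positive constant multiples of $e^T$.

To bound $\varsigma_0$, we use the classical norm argument for badly approximable vectors (Perron, 1921). Let $My=(y_2,\dots,y_m,2y_1)$, so that $M\beta^\top=b\beta^\top$. The characteristic polynomial of $M$ is irreducible over $\mathbb Q$. Hence $\det[y,My,\dots,M^{m-1}y]$ is a nonzero integer for each nonzero $y\in\mathbb Z^m$.

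For $k\ge1$, subtracting $b^ky$ from $M^ky$ leaves $(M^k-b^kI)(I-\Pi)y$. Consequently
$$1\le C|y|\,|(I-\Pi)y|^{m-1}\le Ce^T|y|_{R_0^{-1}}^m.$$
Lemma A.1 gives $\varsigma_0\le Ce^{T/m}$. By Propositions 1 and 4, $r_\star$ lies between positive constant multiples of $e^{T/m}$ for **all** $T\ge1$. The power $m$ in Corollary 1(i) is thus optimal.

For concrete figures, take $m=2$ and $T=10$. In (5) we have $|\beta u_0|\ge\sqrt2-1$ and $|\beta u_k|\le2\sqrt3\,r$. Every continuous controller therefore has
$$r\ge\frac{(\sqrt2-1)(e^{10}-1)}{2\sqrt3}>2600.$$

On the other hand, $1/338+84\,|\sqrt2-239/169|<0.004$. So every real number is within $0.004$ of some $\chi_1+\sqrt2\chi_2$ with $\chi\in\mathbb Z^2$ and $|\chi_2|\le84$. Approximate $-e^Tx_p/(e^T-1)$ in this way. The next sample then satisfies $|x_p|<89$, and $|x_p|\le89$ implies $|\chi_1|\le207$. The scalar flow is monotone between samples. The last part of the proof of Proposition 4, with $V(x)=\max(|x|-89,0)$, gives an attractor of radius at most
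$$\sqrt{89^2+207^2+84^2}<241.$$

The restriction to almost all steps in Theorem 2 is necessary. Take $m\ge2$, $\beta=\mathbf1^\top$ and $\Delta=\mathbf1$. The set $\mathcal U$ in the proof of Proposition 1 then has at most $1+2\sqrt m\,r$ elements. Hence $r_\star\ge(e^T-1)/(2\sqrt m)$, although $\gamma_\star=1/m$.

## 6. Conclusion

For generic exponentially unstable plants and generic steps, the BMI conditions of Ferrante and Tarbouriech attain the best attractor growth rate available to continuous controllers. Discontinuous memoryless feedback attains the data-rate bound with the same actuators. The ratio of the two rates is at most the number of actuators, and it can equal that number.

The discontinuous feedback uses exact plant data, and we have not bounded its complexity or its robustness margin. We also do not know whether the exceptional set of periods in Theorem 2 can be removed, or what the rate of $r_c$ is in general when Assumption 2 fails.

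## Appendix A. Ancillary results

### A.1 Preliminaries on lattices and trigonometric polynomials

**Lemma A.1** (Banaszczyk, 1993). *For a full-rank lattice in $\mathbb R^m$, the product of its Euclidean covering radius and the length of a shortest nonzero vector of its dual is at most $m/2$.*

**Lemma A.2.** *Let $\varphi(T)=\sum_{l=1}^pc_le^{i\omega_lT}$ be nonzero, with distinct real $\omega_l$. For some $N$, the set $\{T\ge1:|\varphi(T)|<T^{-N}\}$ has finite measure.*

*Proof.* The case $p=1$ is immediate. For $p\ge2$, we use the Turán–Nazarov inequality (Nazarov, 1994). It states that, for an interval $I$ and a subset $E\subset I$ of positive measure,
$$\sup_I|\varphi|\le(C_0|I|/|E|)^{p-1}\sup_E|\varphi|,$$
where $C_0$ is an absolute constant.

Translation preserves the moduli of the coefficients of $\varphi$. By equivalence of norms, $\sup_{[k,k+1]}|\varphi|\ge c>0$ for all $k$. The subset of $[k,k+1]$ where $|\varphi|<ck^{-2p}$ therefore has measure at most $C_0k^{-2}$. Sum over $k\ge1$ and take $N=2p+1$. ∎

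### A.2 Technical results

**Proof of Lemma 1.** (i) By the Cayley–Hamilton theorem,
$$\sum_{k\ge0}y_kw^k=\frac{Q(w)}{\prod_{i=1}^n(1-we^{-\lambda_iT})}.$$
Here $\deg Q<n$, and the coefficients of $Q$ are at most $2^n\max_{k<n}|y_k|$ in modulus. The $\theta$-weighted sum of the absolute values of the coefficients is a submultiplicative norm on power series. In this norm, the reciprocal of the denominator is at most $(1-\theta e^{-\alpha_n})^{-n}$, since $T\ge1$. The claim follows.

(ii) Write $x_p=(y,y')$. Then
$$y(t)=e^{-A_1(T-t)}y(T)-\int_0^{T-t}e^{-A_1s}ds\,B_1u,$$
$$y'(t)=e^{A_2t}y'(0)+\int_0^te^{A_2s}ds\,B_2u.$$
The coefficients in the first formula are uniformly bounded. Those in the second grow at most polynomially, and they are bounded if $A_2$ is Hurwitz. ∎

**Proof of Lemma 2.** Put $\eta=W_{d+\mathbf1}^{-1}G_da$ and define
$$v_{k,j}=\begin{cases}0,&k<d_j,\\ a_j,&k=d_j,\\-\eta^\top F^{-k}g_j,&k>d_j.\end{cases}$$
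Then $\sum_kF^{-k}Gv_k=0$ and $\sum_k|v_k|^2=|a|_{R_d}^2$. Applying Lemma 1(i) to each channel gives
$$\sum_ks^k|v_k|\le Cs^{\max_jd_j}|a|_{R_d},\qquad s\in\{1,\theta\}.\tag{8}$$

The response of $(F,G)$ to $v$ from the zero state is $y_k=-\sum_{l\ge k}F^{k-1-l}Gv_l$. Moreover,
$$\sum_{i\ge1}\|F^{-i}G\|\le\int_0^\infty\|e^{-A_1t}B_1\|\,dt\le C.$$
Hence $y$ also satisfies (8).

To include the second block, let $p(w)=\det(I-wF')$. Define $\Gamma a$ through the generating functions
$$u(w)=p(w)v(w),\qquad x(w)=\big(p(w)y(w),\ w\operatorname{adj}(I-wF')G'v(w)\big).$$
Then $(I-wA)x(w)=wBu(w)$, so this is a trajectory from zero. Since $p(0)=1$, the entries $u_{k,j}$ and $v_{k,j}$ agree for $k\le d_j$. The polynomial multipliers have degree at most $n_p$ and coefficients bounded by $CT^\nu$. The stated estimate follows from (8). ∎
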